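# Bayesian Privacy on Affine Manifolds: Gaussian Adversaries Are Extremal under Convex Curvature Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much noise hides a secret from an adversary who knows that the data lie on an affine manifold and who holds a correlated, non-Gaussian prior on it. Fix any convex set of precision matrices, and consider all priors whose negative log-density has its Hessian in that set. We prove that the laws of the data given two values of the secret can be coupled so that their difference is, almost surely, the shift produced by a Gaussian prior of the same class. If the set is a cone, it follows that an arbitrary mechanism is $(\epsilon,\delta)$-private against the whole class if and only if it is $(\epsilon,\delta)$-private against the Gaussian members. Without the cone assumption, Gaussian priors remain the exact worst case for Laplace noise and, for compact sets, for the Fisher information leaked under Gaussian noise. The proofs rest on a new coupling of two smooth densities and on an extension of Prékopa's theorem to convex Hessian constraints. We derive necessary and sufficient noise calibrations and apply them to cloud-based control and average consensus.

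## 1 Introduction

Differential privacy [2] asks that a mechanism behave similarly on adjacent inputs. When the entries of the data are independent, this limits what an adversary learns about each entry. When they are dependent, it need not [3], because a change in one entry is accompanied by changes in others. In dynamical systems dependence has two sources:

- The system equations are public, and confine the trajectory to an affine manifold.
- The adversary has statistical knowledge, such as a disturbance model, measurements of its own, or the belief that neighboring agents hold similar values.

Ren, Wang, Yuan and Shi [1] treat the first source. They define adjacency on an affine manifold and characterize the Gaussian and Laplace noises that protect adjacent points. Their results do not say what an adversary can infer, or which adjacency is appropriate when the second source is present.

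The Pufferfish framework [4] formulates the required guarantee by comparing output laws conditioned on two values of a secret. For a Gaussian prior this is linear algebra, since the two conditional laws of the data are translates. For other priors they differ in shape, and one faces a high-dimensional transport problem for each prior in an infinite-dimensional family.

This paper shows that, for families described by convex conditions on the curvature of a log-concave prior, the Gaussian computation already gives the exact answer. The contributions are as follows.

(i) We couple the conditional laws of any such prior so that they differ by Gaussian shifts (Theorem 1). For scale-invariant families, Gaussian adversaries are then the worst case for every mechanism, including nonlinear ones, with no loss in $\epsilon$ or $\delta$ (Theorem 2).

(ii) We obtain exact conditions for the Gaussian and Laplace mechanisms (Theorems 3 and 5), and the corresponding extension of Prékopa's theorem (Theorem 4). The conditions of [1] turn out to be the case of diagonal curvature.

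(iii) We derive a horizon-independent noise level for cloud-based control with non-Gaussian disturbances, and the exact noise level for consensus with nonlinearly correlated initial states.

**Related Work.** He, Machanavajjhala and Ding [5] show, for categorical data under public constraints, that a minimal-change adjacency is necessary for Pufferfish privacy, and they conjecture that it is sufficient. Proposition 1 below is a real-valued counterpart. The passage from a coupling to a privacy guarantee is due to Song, Wang and Chaudhuri [6], whose Wasserstein mechanism leaves the worst-case transport distance to be computed. Explicit calibrations are known for Gaussian fields [7], Gaussian processes [8] and Gaussian mixtures [9]. Dobrushin-type bounds cover weak dependence [10].

Efron's theorem [11], extended to dependent pairs in [12], compares the conditional laws of independent log-concave variables given their sum. Langevin couplings bound the Euclidean length of the displacement between strongly log-concave laws [13]. Theorem 1 instead locates the displacement in an explicit set, and is sharp in every norm. The extensions of Prékopa's theorem in [14, 15] concern lower bounds on the Hessian of a marginal, that is, conditions preserved by adding a positive semidefinite matrix. Theorem 4 has no such restriction.

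Our proofs repeatedly duplicate a random vector and condition on the sum. This device is classical in correlation inequalities [16] and proofs of Gaussian optimality [17, 18], and it appears for spin systems as iterated folding [19]. We are not aware of an earlier statement of Lemma 1 or of Theorems 1, 2 and 4.

**Paper Organization.** Section 2 defines the problem and Section 3 states the main results. Section 4 treats noise design. Sections 5 and 6 give the applications, and Section 7 concludes. The proofs are in the Appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the $1$-norm, and $e_i$ for the $i$-th basis vector. The semidefinite order is $\preceq$, and $\Lambda^\dagger=(\Lambda^\top\Lambda)^{-1}\Lambda^\top$. A cone is a set closed under multiplication by positive scalars. The laws $\mathcal N(0,1)^r$ and $\mathcal L(0,1)^r$ have $r$ independent standard Gaussian and Laplace entries, respectively.

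## 2 Problem Definition

### 2.1 Differential Privacy over Affine Manifolds

The data lie on a public manifold $\mathcal C_d=\{x\in\mathbb R^n:Dx+b=0\}$ with direction space $E=\ker D$. The case $\mathcal C_d=\mathbb R^n$ is allowed. A *mechanism* $\mathscr M$ is a Markov kernel from $\mathcal C_d$ to a measurable space.

Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(R)\le e^\epsilon Q(R)+\delta$ and $Q(R)\le e^\epsilon P(R)+\delta$ for all events $R$. A mechanism is $(\epsilon,\delta)$-differentially private under an adjacency relation if adjacent inputs give $(\epsilon,\delta)$-close output laws.

The adjacency of [1] can be described as follows. Call a set $J$ of coordinates *free* if $h\mapsto h_J$ is a bijection from $E$ to $\mathbb R^J$. For $i\in J$, let $\psi_{J,i}\in E$ equal $1$ at $i$ and $0$ on the rest of $J$. Two points are *manifold $\mu$-adjacent* if they differ by some $t\psi_{J,i}$ with $|t|\le\mu$.

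The mechanisms studied in [1] are
$$\mathscr M(x)=Fx+\Lambda\eta,\qquad \eta\sim\mathcal N(0,1)^r\ \text{ or }\ \eta\sim\mathcal L(0,1)^r, \tag{1}$$
where $\Lambda$ has full column rank. Whenever we use (1), we assume the rank condition $FE\subseteq\operatorname{range}\Lambda$ of [1]. Observing (1) is then equivalent to observing $Gx+\eta$, where $G=\Lambda^\dagger F$.

For $\epsilon\ge0$ and $\delta\in(0,1)$, let $\theta>0$ solve
$$\Phi(\theta/2-\epsilon/\theta)-e^\epsilon\Phi(-\theta/2-\epsilon/\theta)=\delta,$$
where $\Phi$ is the standard normal distribution function. For Gaussian $\eta$, the laws of $\eta$ and $\eta+g$ are $(\epsilon,\delta)$-close if and only if $\|g\|\le\theta$ [20]. For Laplace $\eta$, they are $(\epsilon,0)$-close if and only if $\|g\|_1\le\epsilon$.

### 2.2 Adversaries with Priors: A Motivating Example

**Example 1.** Let $x_1+x_2+x_3=0$, let $x_1$ be the secret, and release $x_2+\sigma\eta$ with $\eta\sim\mathcal L(0,1)$. The choice $\sigma=\mu/\epsilon$ gives $(\epsilon,0)$-differential privacy under manifold adjacency.

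(i) Suppose the adversary starts from independent Gaussian beliefs with precisions $h_1,h_2,h_3$ and then learns the constraint. Raising $x_1$ by $\mu$ shifts the conditional law of $x_2$ by $-\mu h_3/(h_2+h_3)$. The privacy loss is below $\epsilon$ for all precisions.

(ii) Suppose the adversary believes that $x_2\in\{0,a\}$ and $x_3\in\{0,-a-\mu\}$, with $a>0$. Then $x_1=0$ forces $x_2=0$, and $x_1=\mu$ forces $x_2=a$. The loss is $a/\sigma$, which is unbounded in $a$. $\square$

Some restriction on the shape of the prior is therefore unavoidable. The question is how far the Gaussian answer extends.

### 2.3 Bayesian Privacy over Affine Manifolds

The secrets are linear functions $c^\top x$, where $c$ ranges over a set $\mathcal S$ of vectors not orthogonal to $E$. Put $E_c=\{h\in E:c^\top h=0\}$.

A prior has a density proportional to $e^{-V}$ on $\mathcal C_d$. Its conditional law $P_{c,s}$ has density proportional to $e^{-V}$ on the slice $\{x\in\mathcal C_d:c^\top x=s\}$. The following definition is an instance of Pufferfish privacy [4].

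**Definition 1** (*Bayesian Privacy*). A mechanism is *$(\epsilon,\delta)$-private against* a family of priors if, for each prior in the family, each $c\in\mathcal S$ and all $|s-s'|\le\mu$, the laws of $\mathscr M(X)$ under $X\sim P_{c,s}$ and under $X\sim P_{c,s'}$ are $(\epsilon,\delta)$-close.

For $\delta=0$, the output changes the adversary's odds of $s$ against $s'$ by a factor of at most $e^\epsilon$.

**Definition 2** (*Curvature Class*). A curvature class is a nonempty convex set $\mathcal H$ of symmetric $n\times n$ matrices, each positive definite on $E$. It determines two families of priors.

- $\mathcal P(\mathcal H)$ consists of the priors with $V\in C^2$ whose Hessian at each point agrees, as a quadratic form on $E$, with some matrix in $\mathcal H$.
- $\mathcal G(\mathcal H)\subseteq\mathcal P(\mathcal H)$ consists of the Gaussian priors, with $V(x)=\frac12(x-m)^\top H(x-m)$, $m\in\mathcal C_d$ and $H\in\mathcal H$.

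Independence, Markov structure on a given graph, signs of interactions and bounds on their strengths are all convex conditions on the Hessian. They can be combined freely. The class is a cone when only relative strengths are restricted, so that the adversary may be arbitrarily confident.

**Definition 3** (*Regression Adjacency*). The *regression vector* of $H$ for the secret $c$ is
$$v_c(H)=\arg\min\{h^\top Hh:\ h\in E,\ c^\top h=1\}.$$
Let $\phi_c(H)$ be the minimum value, and let
$$\mathcal K=\{v_c(H):c\in\mathcal S,\ H\in\mathcal H\}.$$
Two points are *$\mathcal H$-adjacent* if they differ by $tv$ with $v\in\mathcal K$ and $|t|\le\mu$.

Under a Gaussian prior with precision $H$, the law $P_{c,s'}$ is the translate of $P_{c,s}$ by $(s'-s)v_c(H)$, and the secret has variance $1/\phi_c(H)$.

## 3 Bayesian Privacy Conditions on Manifolds

Throughout this section, $\mathcal H$ is a curvature class.

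### 3.1 General Mechanisms

**Theorem 1.** *For every prior in $\mathcal P(\mathcal H)$, every $c\in\mathcal S$ and all $s,s'\in\mathbb R$, there is a coupling of $X\sim P_{c,s}$ and $X'\sim P_{c,s'}$ such that, almost surely,*
$$X'-X\in\{(s'-s)\,v_c(H):H\in\mathcal H\}. \tag{2}$$

Each point of the set in (2) is the shift of a Gaussian prior, and the mean displacement is the same under all couplings. Hence, in any norm, the worst-case $\infty$-Wasserstein distance between $P_{c,s}$ and $P_{c,s'}$ is exactly $|s'-s|$ times the supremum of the norm of $v_c(H)$.

The following theorem is our main privacy result.

**Theorem 2.** *Let $\mathscr M$ be any mechanism, and consider three statements.*

*(a) $\mathscr M$ is $(\epsilon,\delta)$-differentially private under $\mathcal H$-adjacency.*

*(b) $\mathscr M$ is $(\epsilon,\delta)$-private against $\mathcal P(\mathcal H)$.*

*(c) $\mathscr M$ is $(\epsilon,\delta)$-private against $\mathcal G(\mathcal H)$.*

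*Then (a) implies (b), and (b) implies (c). If $\mathcal H$ is a cone, (b) and (c) are equivalent. If in addition $x\mapsto\mathbb P(\mathscr M(x)\in R)$ is continuous for every event $R$, all three are equivalent.*

Pufferfish guarantees do not compose in general [4]. When the three statements are equivalent, Bayesian privacy inherits the sequential composition theorems of differential privacy.

### 3.2 Gaussian Mechanism

If $\mathcal H$ is bounded, the adversary's remaining uncertainty provides protection of its own. This effect can be accounted for exactly in Fisher information, a privacy measure used in [21]. Let $\mathcal I_{V,c}(s)$ be the Fisher information about $s$ in $\mathscr M(X)$ when $X\sim P_{c,s}$.

**Theorem 3.** *Let $\mathscr M$ be the mechanism (1) with $\eta\sim\mathcal N(0,1)^r$.*

*(i) If $\mathcal H$ is a cone, $\mathscr M$ is $(\epsilon,\delta)$-private against $\mathcal P(\mathcal H)$ if and only if*
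$$\sup_{v\in\mathcal K}\|Gv\|\le\theta/\mu. \tag{3}$$
*For any other curvature class, (3) is sufficient.*

*(ii) If $\mathcal H$ is compact, then for each $c\in\mathcal S$,*
$$\sup_{\mathcal P(\mathcal H)}\ \sup_{s}\ \mathcal I_{V,c}(s)=\max_{H\in\mathcal H}\big[\phi_c(H+G^\top G)-\phi_c(H)\big], \tag{4}$$
*and a Gaussian prior attains the supremum.*

The right side of (4) is the largest gain in precision available to a Gaussian adversary. Part (ii) rests on the next result. For a positive definite block matrix, write $\operatorname{Sch}(H)=H_{aa}-H_{az}H_{zz}^{-1}H_{za}$.

**Theorem 4.** *Let $\mathcal Q$ be a compact convex set of positive definite matrices, and let $V(a,z)$ be a $C^2$ function on $\mathbb R^k\times\mathbb R^d$ with $\nabla^2V\in\mathcal Q$ everywhere. Then $W(a)=-\log\int e^{-V(a,z)}dz$ satisfies*
$$\nabla^2W(a)\in\operatorname{conv}\{\operatorname{Sch}(H):H\in\mathcal Q\}\qquad\text{for all }a.$$

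Thus any convex condition on the marginal Hessian that holds for all Gaussians in the class holds for the entire class.

### 3.3 Laplace Mechanism

For Laplace noise, neither scale invariance nor compactness is needed.

**Theorem 5.** *The mechanism (1) with $\eta\sim\mathcal L(0,1)^r$ is $(\epsilon,0)$-private against $\mathcal P(\mathcal H)$ if and only if it is $(\epsilon,0)$-private against $\mathcal G(\mathcal H)$. Both hold if and only if*
$$\sup_{v\in\mathcal K}\|Gv\|_1\le\epsilon/\mu. \tag{5}$$

## 4 Structured Mechanism Design

Conditions (3) and (5) reduce noise design to the description of $\mathcal K$. We carry this out for two classes.

### 4.1 Independent Beliefs

Let $\mathcal S=\{e_1,\dots,e_n\}$ and assume, as in [1], that no entry is constant on $\mathcal C_d$. An adversary has *independent log-concave beliefs* if $V(x)=\sum_kU_k(x_k)$ on $\mathcal C_d$, with $U_k\in C^2$ and $U_k''>0$.

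**Proposition 1.** *The Gaussian mechanism (1) is $(\epsilon,\delta)$-private against all independent log-concave beliefs if and only if it is $(\epsilon,\delta)$-differentially private under manifold $\mu$-adjacency. The same holds for the Laplace mechanism with $\delta=0$.*

This gives the conditions of [1, Theorems 1 and 2] an exact inferential meaning.

### 4.2 Beliefs near a Nominal Model

Let $H_0$ be a nominal precision matrix, positive definite on $E$, and write $\|h\|_{H_0}^2=h^\top H_0h$. For $\chi\ge1$, consider the convex cone
$$\mathcal H_\chi=\{H:\ \lambda H_0\preceq H\preceq\chi\lambda H_0\text{ on }E\text{ for some }\lambda>0\}.$$
Assume that $\mathcal S$ is finite.

**Algorithm 1** (Structured Gaussian Noise Design).

*Input:* $\epsilon,\delta,\mu,H_0,\chi$.

1. Let the columns of $\bar\Lambda$ be a basis of $FE$. For each $c\in\mathcal S$, let the columns of $N_c$ be an $H_0$-orthonormal basis of $E_c$.
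2. Set
$$a_c=\bar\Lambda^\dagger Fv_c(H_0),\qquad B_c=\frac{\chi-1}{2\sqrt\chi}\,\|v_c(H_0)\|_{H_0}\,\bar\Lambda^\dagger FN_c.$$
3. Choose $\Sigma\succ0$ and scalars $t_c$ such that
$$\begin{bmatrix}(\theta/\mu)^2\Sigma&a_c&B_c\\ a_c^\top&t_c&0\\ B_c^\top&0&(1-t_c)I\end{bmatrix}\succeq0\qquad\text{for all }c\in\mathcal S. \tag{6}$$

*Output:* $\Lambda=\bar\Lambda\Sigma^{1/2}$.

**Proposition 2.** *The Gaussian mechanism (1) with $\Lambda=\bar\Lambda\Sigma^{1/2}$ is $(\epsilon,\delta)$-private against $\mathcal P(\mathcal H_\chi)$ if and only if (6) holds for some scalars $t_c$.*

Minimizing the noise power $\operatorname{tr}(\bar\Lambda\Sigma\bar\Lambda^\top)$ against this non-Gaussian family is therefore a semidefinite program.

## 5 Private Control Systems

### 5.1 Cloud-based Control Systems

Over $t=0,\dots,T-1$, a plant with state dimension $n_x$ sends perturbed outputs to a cloud:
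$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad \hat y(t)=Cx(t)+\gamma(t).$$
The input $u(t)$ is a known function of $\hat y(0),\dots,\hat y(t)$. An eavesdropper sees all messages.

Define the free response by $z(0)=x(0)$ and $z(t+1)=Az(t)+w(t)$. The difference $x(t)-z(t)$ is determined by past inputs. Consequently, the transcript and the sequence $Cz(t)+\gamma(t)$ determine each other. We take the stacked vector $z$ as the data and its entries as the secrets. These are the state entries up to a public offset.

### 5.2 Private Cloud-based Control

When $w=0$, the data lie in the range of $\mathcal A=[I;A;\dots;A^{T-1}]$, which is the setting of [1]. When disturbances are present, put $w(-1)=z(0)$ and consider the priors
$$V(z)=\sum_{t=-1}^{T-2}W_t(w(t))+\sum_{t,k}U_{t,k}(z_k(t)). \tag{7}$$
All potentials are $C^2$, with $\lambda I\preceq\nabla^2W_t\preceq\chi\lambda I$ for some $\lambda>0$, and $U_{t,k}''\ge0$. The terms $U_{t,k}$ model side measurements with log-concave errors of any accuracy.

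**Theorem 6.** *(i) Let $w=0$, let $A$ be nonsingular, let $(A,C)$ be observable, and let $T\ge n_x$. Take $\gamma(t)=CA^t\Sigma^{1/2}\eta$ with $\Sigma\succ0$ and $\eta\sim\mathcal N(0,1)^{n_x}$. The transcript is $(\epsilon,\delta)$-private against all independent log-concave beliefs if and only if*
$$\Sigma\succeq(\mu/\theta)^2\xi\xi^\top \tag{8}$$
*for every column $\xi$ of the inverse of every nonsingular matrix formed from $n_x$ rows of $\mathcal A$.*

*(ii) Any mechanism is $(\epsilon,\delta)$-private against all priors (7) if and only if it is so against those with quadratic potentials, which are time-varying Kalman models. If $A$ is Schur stable, independent noises $\gamma(t)\sim\mathcal N(0,\sigma^2I)$ suffice for every horizon $T$ when*
$$\sigma\ge\frac\mu\theta\sqrt{\chi(1+\|A\|^2)}\ \max_{|\zeta|=1}\|C(\zeta I-A)^{-1}\|.$$

**Remark 1.** Theorem 3 of [1] imposes (8) only for the matrices $A^t$. Rows taken from different times are also needed, even for manifold adjacency. For example, let $T=2$, $A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix}$ and $C=[1\ \ 0]$. The matrix $\Sigma=1.01(\mu/\theta)^2I$ satisfies (8) for the columns of $I$ and $A^{-1}$. The two position rows give $\xi=(0,10)^\top$, for which (8) fails. The scalar case $n_x=1$ is unaffected.

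## 6 Private Average Consensus

### 6.1 The Algorithm

Consider the consensus algorithm of [1] with a common Laplace scale:
$$y_i(t)=x_i(t)+\sigma\eta_i,\qquad x_i(t+1)=x_i(t)+\sum_jw_{ij}\big(y_j(t)-y_i(t)\big).$$
The noise $\eta\sim\mathcal L(0,1)^n$ is drawn once. The messages obey a noiseless linear recursion, so the transcript is equivalent to $x(0)+\sigma\eta$.

### 6.2 Privacy with Correlated Initial States

Let the secrets be the initial states. Fix $\lambda>0$ and symmetric weights $\omega_{ij}\ge0$, and consider all priors on $\mathbb R^n$ with $C^2$ potentials of the form
$$V(x)=\sum_iU_i(x_i)+\sum_{i<j}U_{ij}(x_i-x_j),\qquad U_i''\ge\lambda,\quad 0\le U_{ij}''\le\lambda\omega_{ij}. \tag{9}$$
These are nonlinear versions of Gaussian fields such as those in [7]. Write
$$L(\omega)=\sum_{i<j}\omega_{ij}(e_i-e_j)(e_i-e_j)^\top.$$

**Theorem 7.** *For $\epsilon>0$, the transcript is $(\epsilon,0)$-private against all priors (9) if and only if*
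$$\sigma\ge\frac\mu\epsilon\,\max_i\frac1{[(I+L(\omega))^{-1}]_{ii}}.$$

No weak-dependence condition is required. On a cycle with equal weights $\omega$, the factor multiplying $\mu/\epsilon$ tends to $\sqrt{1+4\omega}$ as $n\to\infty$. Protecting all agents as one group would cost a factor $n$.

## 7 Conclusions

For log-concave priors described by a convex cone of Hessians, privacy against Gaussian adversaries is equivalent to privacy against the whole class, for every mechanism. Regression vectors provide the corresponding adjacency, and noise calibration becomes a finite-dimensional problem. For compact classes under Gaussian noise, we determined the worst-case Fisher information but gave only a sufficient $(\epsilon,\delta)$ condition. The exact $(\epsilon,\delta)$ curve in that case, and the treatment of curved manifolds, remain open.

## Appendix A: Proof of Theorem 1

### A.1 A Technical Lemma

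Call a probability density $p$ on $\mathbb R^d$ *regular* if it is positive and $C^1$, and $\int\|\nabla p\|<\infty$. Its score $\nabla\log p$ is then integrable under $p$. The following lemma assumes no convexity.

**Lemma 1.** *Let $p,p'$ be regular densities with scores $\rho,\rho'$. There is a coupling of $X\sim p$ and $X'\sim p'$ such that*
$$\mathbb E\big[\rho(X)-\rho'(X')\ \big|\ X'-X\big]=0.$$

*Proof.* **Step 1: conditioning on the sum.** Let $g=p*p'$, and define
$$p_m(y)=\frac{p(y)p'(m-y)}{g(m)},\qquad p'_m(y)=p_m(m-y).$$
These are the conditional densities of independent samples from $p$ and $p'$, given that their sum is $m$. Hence
$$\int p_m\,g(m)\,dm=p,\qquad \int p'_m\,g(m)\,dm=p'. \tag{10}$$
Moreover,
$$\iint\big\|\nabla_y[p(y)p'(m-y)]\big\|\,dy\,dm\le\int\|\nabla p\|+\int\|\nabla p'\|<\infty,$$
so $p_m$ and $p'_m$ are regular for almost every $m$. Their scores are
$$\rho_m(y)=\rho(y)-\rho'(m-y),\qquad \rho'_m(y')=\rho'(y')-\rho(m-y').$$
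Subtracting gives
$$\rho_m(y)-\rho'_m(y')=\big[\rho(y)-\rho'(y')\big]+\big[\rho(m-y')-\rho'(m-y)\big]. \tag{11}$$

**Step 2: a sequence of couplings.** We define $\pi_k(p,p')$ for all regular pairs by induction. Let $\pi_0(p,p')$ be the independent coupling. To sample from $\pi_{k+1}(p,p')$, draw $M\sim g$, then draw $(Y,Y')\sim\pi_k(p_M,p'_M)$, and use an independent fair coin to set
$$(X,X')=(Y,Y')\qquad\text{or}\qquad(X,X')=(M-Y',\,M-Y).$$
Inductively, these couplings have densities given by iterated integrals, so their dependence on $M$ is measurable.

Given $M$, both pairs have marginals $p_M$ and $p'_M$. By (10), $\pi_{k+1}(p,p')$ is a coupling of $p$ and $p'$. Both pairs also have the same displacement $Y'-Y$.

**Step 3: each step halves the error.** We claim that, for every regular pair and every $f\in C_c^\infty(\mathbb R^d)$,
$$\mathbb E_{\pi_k}\big[f(X'-X)\big(\rho(X)-\rho'(X')\big)\big]=2^{1-k}\,\mathbb E_{\pi_k}\big[\nabla f(X'-X)\big]. \tag{12}$$
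For $k=0$, integration by parts in $x$ and in $x'$ gives
$$\mathbb E[f(X'-X)\rho(X)]=\mathbb E\nabla f(X'-X)=-\mathbb E[f(X'-X)\rho'(X')],$$
which proves (12).

Suppose (12) holds at level $k$. Averaging over the coin and using (11), its left side at level $k+1$ equals
$$\tfrac12\,\mathbb E\big[f(Y'-Y)\big(\rho_M(Y)-\rho'_M(Y')\big)\big].$$
All terms are integrable by (10). The induction hypothesis, applied conditionally on $M$, turns this expression into $2^{-k}\mathbb E\nabla f(Y'-Y)$. Since $X'-X=Y'-Y$, the claim follows.

**Step 4: passing to the limit.** The couplings $\pi_k(p,p')$ have fixed marginals, so a subsequence converges weakly to a coupling $\pi$. The integrand on the left of (12) is continuous. It is uniformly integrable along the sequence, because $f$ is bounded and $\rho(X),\rho'(X')$ have fixed integrable laws. The right side tends to zero. Thus
$$\mathbb E_\pi\big[f(X'-X)\big(\rho(X)-\rho'(X')\big)\big]=0$$
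for every $f\in C_c^\infty$, which is the assertion. $\square$

### A.2 Completion of the Proof

If $E_c=\{0\}$, the slices are points and the result is immediate. Otherwise, identify each slice with $E_c$ by a translation.

Since $V$ is convex and $e^{-V}$ is integrable, $V(x)\ge\alpha\|x\|-\beta$ for some $\alpha>0$ and $\beta$. Each conditional density is therefore positive, $C^1$ and exponentially decaying. It is unimodal on every line, so its total variation along a line is twice its maximum there. Integrating over parallel lines shows that it is regular.

Let $\Pi$ be the orthogonal projection onto $E_c$. On either slice the score is $-\Pi\nabla V$. Lemma 1 gives a coupling with
$$\mathbb E\big[\Pi\big(\nabla V(X')-\nabla V(X)\big)\ \big|\ X'-X\big]=0. \tag{13}$$

For $h\in E$, the set $K(h)=\{\Pi Hh:H\in\mathcal H\}$ is convex. In finite dimension, an integrable random vector with values in a convex set has its mean in that set, whether or not the set is closed. Hence, for every $x\in\mathcal C_d$,
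$$\Pi\big(\nabla V(x+h)-\nabla V(x)\big)=\int_0^1\Pi\,\nabla^2V(x+\tau h)\,h\,d\tau\ \in K(h).$$
Apply the same fact to the conditional law given $X'-X=h$. By (13), $0\in K(X'-X)$ almost surely.

Thus, for almost every displacement $h$, some $H\in\mathcal H$ satisfies $Hh\perp E_c$. The vector $h_0=(s'-s)v_c(H)$ has the same property, by the first-order condition in Definition 3. Also $h-h_0\in E_c$. Therefore $(h-h_0)^\top H(h-h_0)=0$, and $h=h_0$. $\square$

## Appendix B: Proof of Theorem 2

Fix an event $R$, a secret $c$, and values $s,s'$ with $t=s'-s\in[-\mu,\mu]$. Put $f(x)=\mathbb P(\mathscr M(x)\in R)$.

### B.1 Proof of Sufficiency

Under (a), the coupling of Theorem 1 satisfies $f(X)\le e^\epsilon f(X')+\delta$ almost surely. Taking expectations proves (b). Statement (b) implies (c) because $\mathcal G(\mathcal H)\subseteq\mathcal P(\mathcal H)$.

### B.2 Proof of the Converses

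Assume (c), and let $\mathcal H$ be a cone. Fix $H\in\mathcal H$ and a point $x$ of the slice $c^\top x=s$. The Gaussian prior with mean $x$ and precision $\lambda H$ belongs to $\mathcal G(\mathcal H)$. Its two conditional laws are those of
$$x+\lambda^{-1/2}Z_H\qquad\text{and}\qquad x+tv_c(H)+\lambda^{-1/2}Z_H,$$
where $Z_H$ is a nondegenerate centered Gaussian vector in $E_c$.

Define a bounded measurable function on the slice by
$$q_H(x)=f(x)-e^\epsilon f(x+tv_c(H))-\delta.$$
By (c), $\mathbb E\,q_H(x+\lambda^{-1/2}Z_H)\le0$ for all $x$ and all $\lambda>0$. As $\lambda\to\infty$, these convolutions converge to $q_H$ locally in $L^1$. Hence $q_H\le0$ almost everywhere on the slice. If $f$ is continuous, the inequality holds everywhere, which proves (a).

For measurable $f$, let $Z$ be an independent standard Gaussian vector in $E_c$, and put $f_\tau(x)=\mathbb Ef(x+\tau Z)$ for $\tau>0$. Convolution removes the exceptional null set of each $q_H$, so
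$$f_\tau(x)\le e^\epsilon f_\tau(x+tv_c(H))+\delta$$
for every $x$ in the slice and every $H\in\mathcal H$. For a prior in $\mathcal P(\mathcal H)$, Theorem 1 now gives
$$\mathbb Ef(X+\tau Z)\le e^\epsilon\,\mathbb Ef(X'+\tau Z)+\delta.$$
Both $X$ and $X'$ have densities on their slices. Their smoothed laws therefore converge in total variation as $\tau\to0$, and (b) follows. $\square$

## Appendix C: Proofs of Theorems 3 and 4

We use the Brascamp–Lieb inequality [14, Theorem 4.1]. If a probability density is proportional to $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succ0$, then every $C^1$ function $f$ of finite variance satisfies
$$\operatorname{Var}f\le\mathbb E\big[\nabla f^\top(\nabla^2U)^{-1}\nabla f\big]. \tag{14}$$

### C.1 Proof of Theorem 4

By translation it suffices to treat $a=0$. Subscripts on $V$ denote derivatives. Let $Z$ have density proportional to $e^{-V(0,\cdot)}$. The two-sided bounds on the Hessian justify differentiation under the integral, which gives
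$$\mathsf M(V):=\nabla^2W(0)=\mathbb E\,V_{aa}(0,Z)-\operatorname{Cov}\big(V_a(0,Z)\big). \tag{15}$$

**Step 1: two classical bounds.** We have
$$\mathbb E\operatorname{Sch}\big(\nabla^2V(0,Z)\big)\preceq\mathsf M(V)\preceq\operatorname{Sch}\big(\mathbb E\nabla^2V(0,Z)\big). \tag{16}$$
The lower bound follows from (14), applied to $u^\top V_a(0,\cdot)$ for each vector $u$.

For the upper bound, note that $V(a,z+Na)$ has the same marginal for every matrix $N$. Apply (15) to this function and drop the covariance. This gives
$$\mathsf M(V)\preceq[I;N]^\top\,\mathbb E\nabla^2V(0,Z)\,[I;N].$$
The optimal $N$ yields the Schur complement.

**Step 2: duplication preserves $\mathsf M$ on average.** For $m\in\mathbb R^d$, define
$$V^m(a,z)=V\Big(\frac a{\sqrt2},\frac{m+z}{\sqrt2}\Big)+V\Big(-\frac a{\sqrt2},\frac{m-z}{\sqrt2}\Big).$$
Its Hessian is the average of two Hessians of $V$, so it lies in $\mathcal Q$.

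Let $Z_1,Z_2$ be independent copies of $Z$, and put
$$M=\frac{Z_1+Z_2}{\sqrt2},\qquad \tilde Z=\frac{Z_1-Z_2}{\sqrt2}.$$
Given $M$, the vector $\tilde Z$ has density proportional to $e^{-V^M(0,\cdot)}$. Furthermore,
$$\nabla^2V^M(0,\tilde Z)=\frac{\nabla^2V(0,Z_1)+\nabla^2V(0,Z_2)}2,\qquad V^M_a(0,\tilde Z)=\frac{V_a(0,Z_1)-V_a(0,Z_2)}{\sqrt2}. \tag{17}$$
Exchanging $Z_1$ and $Z_2$ shows that the last vector has conditional mean zero given $M$. Its expected conditional covariance thus equals $\operatorname{Cov}(V_a(0,Z))$. By (15),
$$\mathbb E\,\mathsf M(V^M)=\mathsf M(V). \tag{18}$$

**Step 3: iteration closes the gap in (16).** Iterating Step 2 gives random potentials $V^{(0)}=V,V^{(1)},\dots$, all with Hessians in $\mathcal Q$. Given $V^{(j)}$, sample $Z^{(j)}$ from its slice at $a=0$. Set
$$H_j=\nabla^2V^{(j)}(0,Z^{(j)}),\qquad \bar H_j=\mathbb E[H_j\mid V^{(j)}]\in\mathcal Q.$$
By (17), $H_{j+1}$ has the law of the average of two conditionally independent copies of $H_j$. In the Frobenius norm,
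$$\mathbb E\|H_{j+1}\|_F^2=\mathbb E\|H_j\|_F^2-\tfrac12\,\mathbb E\|H_j-\bar H_j\|_F^2.$$
Summing over $j$ shows that $\mathbb E\|H_j-\bar H_j\|_F^2\to0$.

The map $\operatorname{Sch}$ is Lipschitz on $\mathcal Q$, say with constant $\ell$. Applying (16) to $V^{(j)}$ and using (18) repeatedly, we obtain
$$\big\|\mathsf M(V)-\mathbb E\operatorname{Sch}(\bar H_j)\big\|_F\le\ell\,\mathbb E\|H_j-\bar H_j\|_F\longrightarrow0.$$
Each $\mathbb E\operatorname{Sch}(\bar H_j)$ lies in the compact set $\operatorname{conv}\operatorname{Sch}(\mathcal Q)$. Hence so does $\mathsf M(V)$. $\square$

### C.2 Proof of Theorem 3

(i) Condition (3) is equivalent to differential privacy under $\mathcal H$-adjacency, by the Gaussian criterion in Section 2.1. The law of $Gx+\eta$ is continuous in $x$ in total variation. The claim follows from Theorem 2.

(ii) Use affine coordinates $(s,z)$ on $\mathcal C_d$, with $s=c^\top x$ and $z\in E_c$. The joint potential of the data and the observation $y=Gx+\eta$ is $V(x)+\frac12\|y-Gx\|^2$. Its Hessian lies in the compact convex set of positive definite forms
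$$\tilde H[h,y]=h^\top Hh+\|y-Gh\|^2,\qquad H\in\mathcal H.$$
Integrate out $z$ to obtain a potential $W(s,y)$. By Theorem 4, $\nabla^2W$ is everywhere a convex combination of the matrices $S^H$ obtained by minimizing $\tilde H$ over $z$.

For a positive definite matrix $S$ in the variables $(s,y)$, put $J(S)=S_{sy}S_{yy}^{-1}S_{ys}$. This function is convex, since
$$J(S)=\max_u\,\big(2S_{sy}u-u^\top S_{yy}u\big).$$
The conditional density of $y$ is proportional to $e^{-W(s,y)}$, so (14) gives
$$\mathcal I_{V,c}(s)=\operatorname{Var}(W_s\mid s)\le\mathbb E\big[J(\nabla^2W)\mid s\big]\le\max_{H\in\mathcal H}J(S^H).$$

It remains to evaluate $J(S^H)$. Minimizing $\tilde H[h,0]$ subject to $c^\top h=1$ gives $S^H_{ss}=\phi_c(H+G^\top G)$. Minimizing over $y$ as well gives $S^H_{ss}-J(S^H)=\phi_c(H)$. This proves the upper bound in (4).

For a Gaussian prior with precision $H$, the function $W$ is quadratic with Hessian $S^H$, and $\operatorname{Var}(W_s\mid s)=J(S^H)$. The bound is therefore attained. $\square$

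## Appendix D: Proof of Theorem 5

Condition (5) gives differential privacy under $\mathcal H$-adjacency, and hence privacy against $\mathcal P(\mathcal H)$ by Theorem 2. It remains to derive (5) from privacy against $\mathcal G(\mathcal H)$.

Fix $c$ and $H$, and put $g=Gv_c(H)$. Under a Gaussian prior with precision $H$, the observation given $c^\top X=s$ has the law of $sg+Z+\eta$. Here $Z$ is Gaussian, possibly degenerate, and its law does not depend on $s$. The density of $Z+\eta$ is the continuous function
$$q(y)=2^{-r}\,\mathbb E\,e^{-\|y-Z\|_1}.$$
Privacy therefore implies $q(y-\mu g)\le e^\epsilon q(y)$ for all $y$.

Choose $u\in\{\pm1\}^r$ with $u^\top g=\|g\|_1$. For fixed $y$ and $Z$,
$$\tau r-\|\tau u+y-Z\|_1\le u^\top(Z-y),$$
with equality for all large $\tau$. Dominated convergence gives
$$e^{\tau r}q(\tau u+y)\longrightarrow2^{-r}e^{-u^\top y}\,\mathbb E\,e^{u^\top Z}.$$
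Thus $q(\tau u-\mu g)/q(\tau u)\to e^{\mu\|g\|_1}$, and $\mu\|g\|_1\le\epsilon$. $\square$

## Appendix E: Proofs of Propositions 1 and 2

### E.1 Proof of Proposition 1

Let $\mathcal H$ be the cone of positive diagonal matrices. The family of independent log-concave beliefs lies between $\mathcal G(\mathcal H)$ and $\mathcal P(\mathcal H)$. By Theorems 2, 3 and 5, it suffices to show that every seminorm has the same supremum over $\mathcal K$ as over the vectors $\psi_{J,i}$.

We use the following result [22]. For a linear system of full column rank $p$, every least-squares solution with positive diagonal weights is a convex combination of the solutions of its nonsingular $p\times p$ subsystems.

Parametrize $\{h\in E:h_i=1\}$ as $h^0+N\xi$, where $N$ has full column rank $\dim E-1$. The vector $v_{e_i}(H)$ comes from a weighted least-squares solution of $h^0+N\xi=0$. The $i$-th row of $N$ vanishes, and a square subsystem is nonsingular exactly when its rows, together with $i$, form a free set $J$. Its solution corresponds to $\psi_{J,i}$. Hence $v_{e_i}(H)$ is a convex combination of the vectors $\psi_{J,i}$.

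Conversely, let $H_\tau$ have diagonal entries $1$ on $J$ and $\tau$ elsewhere. Its limit as $\tau\to0$ is positive definite on $E$ and has regression vector $\psi_{J,i}$. By continuity, $v_{e_i}(H_\tau)\to\psi_{J,i}$. $\square$

### E.2 Proof of Proposition 2

If $\dim E=1$, the regression vector does not depend on $H$. Otherwise, use $H_0$-orthonormal coordinates on $E$, and represent the secret by a vector $c\in E$. Then $v_0=v_c(H_0)$ equals $c/\|c\|^2$.

A vector $v$ with $c^\top v=1$ equals $v_c(H)$ exactly when $Hv$ is a positive multiple of $c$. The Kantorovich inequality states that
$$\frac{v^\top Hv}{\|v\|\,\|Hv\|}\ge\frac{2\sqrt\chi}{\chi+1}$$
when $H$ has condition number at most $\chi$.

Equality holds for $H=\operatorname{diag}(1,\chi,1,\dots,1)$ and $v=(\sqrt\chi,1,0,\dots,0)^\top$. By continuity, all smaller angles between $v$ and $Hv$ also occur. The class is invariant under orthogonal conjugation, so every pair of directions forming such an angle is realized.

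The cosine of the angle between $v$ and $c$ is $\|v_0\|/\|v\|$. It follows that the regression vectors for $c$ are exactly
$$\Big\{v_0+h:\ h\in E_c,\ \|h\|\le\frac{\chi-1}{2\sqrt\chi}\|v_0\|\Big\}.$$

With $P=(\mu/\theta)^2\Sigma^{-1}$, condition (3) becomes
$$(a_c+B_cu)^\top P(a_c+B_cu)\le1\qquad\text{for all }\|u\|\le1,\ c\in\mathcal S.$$
By the S-lemma [23, Appendix B], this holds if and only if, for each $c$, some $\nu\ge0$ satisfies
$$[a_c\ \ B_c]^\top P\,[a_c\ \ B_c]\preceq\operatorname{diag}(1-\nu,\ \nu I).$$
Taking a Schur complement gives (6), with $t_c=1-\nu$. $\square$

## Appendix F: Proofs of Theorems 6 and 7

### F.1 Proof of Theorem 6

(i) Here $E=\operatorname{range}\mathcal A$, $F=I_T\otimes C$ and $\Lambda=F\mathcal A\Sigma^{1/2}$. Observability gives $\Lambda$ full column rank. Nonsingularity of $A$ ensures that no entry is constant on $E$.

A set $J$ is free exactly when the row submatrix $\mathcal A_J$ is nonsingular. The vectors $\psi_{J,i}$ are then $\mathcal A\xi$, with $\xi$ a column of $\mathcal A_J^{-1}$. Since $G\mathcal A\xi=\Sigma^{-1/2}\xi$, Proposition 1 gives the condition $\xi^\top\Sigma^{-1}\xi\le(\theta/\mu)^2$, which is (8).

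(ii) Let $M$ be the invertible map $z\mapsto(w(-1),\dots,w(T-2))$. Let $\mathcal H$ consist of the matrices
$$H=\Gamma+M^\top QM,$$
where $\Gamma\succeq0$ is diagonal and $Q$ is block diagonal, with $\lambda I\preceq Q\preceq\chi\lambda I$ for some $\lambda>0$. This is a convex cone. The priors (7) lie in $\mathcal P(\mathcal H)$, and those with quadratic potentials form $\mathcal G(\mathcal H)$. Theorem 2 gives the equivalence.

Let $v=v_{e_i}(H)$. Minimality gives $v^\top Hv\le e_i^\top He_i$, while $v_i=1$ gives $v^\top\Gamma v\ge\Gamma_{ii}$. Therefore
$$\lambda\|Mv\|^2\le v^\top M^\top QMv\le e_i^\top M^\top QMe_i\le\chi\lambda(1+\|A\|^2).$$
The map $FM^{-1}$ is a finite section of convolution with the sequence $(CA^t)_{t\ge0}$. Its norm is at most $\max_{|\zeta|=1}\|C(\zeta I-A)^{-1}\|$. The stated bound on $\sigma$ thus implies (3), with $G=F/\sigma$. $\square$

### F.2 Proof of Theorem 7

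Let $\mathcal H$ consist of the matrices $\lambda(\Gamma+L(r))$, with $\Gamma\succeq I$ diagonal and $0\le r_{ij}\le\omega_{ij}$. The family (9) lies between $\mathcal G(\mathcal H)$ and $\mathcal P(\mathcal H)$. By Theorem 5, we must maximize $\|v\|_1$ over $v=v_{e_i}(H)$. Scaling does not change $v$, so take $H=\Gamma+L(r)$.

Let $N$ be the inverse of the matrix obtained by deleting row and column $i$ from $H$. Then $v_i=1$, and the remaining entries of $v$ form the vector $N(r_{ki})_{k\ne i}$.

The matrix $N$ is entrywise nonnegative, being the inverse of a positive definite matrix with nonpositive off-diagonal entries. For $k\ne i$, its derivative with respect to $\Gamma_{kk}$ is $-Ne_ke_k^\top N$, which is entrywise nonpositive. Thus $v\ge0$, and replacing $\Gamma$ by $I$ cannot decrease $\|v\|_1$.

For $\Gamma=I$, we have $\mathbf 1^\top H=\mathbf 1^\top$ and $Hv=e_i/(H^{-1})_{ii}$. Since $L(r)\preceq L(\omega)$,
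$$\|v\|_1=\mathbf 1^\top Hv=\frac1{[(I+L(r))^{-1}]_{ii}}\le\frac1{[(I+L(\omega))^{-1}]_{ii}}.$$
Equality holds at $r=\omega$. Condition (5), with $G=I/\sigma$, completes the proof. $\square$
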